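\documentclass[12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cc}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\U}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal accuracy of trace estimates for the energy cost of controlling undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

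\begin{abstract}
The lower and upper bounds of the minimum energy for controlling a network are set by the extreme eigenvalues of its Gramian. Duan et al.\ estimate each bound from the traces of a second and a fourth power, and support the accuracy numerically. Here we determine how accurate this method is and how far it can be improved. We consider controllable weighted undirected networks of arbitrary size, with self-loops, $d$ driver nodes and $\|\A\|t_f\le\tau$, where $\A$ is the adjacency matrix and $t_f$ is the control time. For fixed $d$ and $\tau\to\infty$, their formula leaves each bound uncertain, in the worst case, by a factor asymptotic to $(c_4d\ln\tau)^{1/4}$. The best formula using the same traces leaves a factor $(c_*d\ln\tau)^{1/4}$. The constants $c_4\approx0.19$ and $c_*\approx0.082$ are given by elliptic integrals, so the possible gain is a factor of about $1.24$, which an explicit corrected formula approaches. Moreover, if the traces of all powers from $-p$ to $p$ are known, the optimal factor has order $(d\ln\tau)^{1/p}$, uniformly in $p$. The impossibility results come from pairs of weighted paths with identical traces and very different control energies.
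\end{abstract}

\section{Introduction}

Whether a controllable network can be steered in practice depends on the energy that its inputs must supply \cite{Yan,Pasq}. For targets at unit distance from the origin, the minimum energy ranges between the reciprocals of the largest and the smallest eigenvalue of the controllability Gramian. These eigenvalues rarely have closed forms, so traces are used in their place. Yan et al.\ replaced the largest eigenvalue by the trace \cite{Yan}. Duan et al.\ \cite{Duan} adopted a finer formula from \cite{Lam}, built from the traces of a second and a fourth power. They applied it to the Gramian and to its inverse, and thereby treated both bounds of the energy.

The evidence in \cite{Duan} for the accuracy of this formula is numerical. For a general positive definite matrix of size $n$ it can be wrong by a factor of order $n^{1/4}$, but Gramians are special. Their smallest eigenvalue has been bounded in terms of the spectrum of the network \cite{Pasq,Ols}, and their eigenvalues have been expanded for a fixed system at short times \cite{TZ}. Closest to our question are the decay estimates of Penzl \cite{Penzl} and of Beckermann and Townsend \cite{BT}. For a negative definite network with condition number $\kappa$, $d$ driver nodes and infinite control time, summing these estimates shows that the trace is $O(d\ln 2\kappa)$ times the largest eigenvalue. The logarithmic order is thus known in that case. The argument requires the spectrum to be separated from its negative, and it gives neither the exact error of a trace formula nor a limit on what other formulas can do.

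In this article, we find the worst-case errors of both existing estimates for undirected networks, with sharp asymptotic constants. The results hold at finite control times, for both bounds of the energy, and with no restriction on the signs of the eigenvalues. We then find the smallest error attainable from the data used by Duan et al., again with its sharp constant. Finally, we determine up to an absolute factor what can be gained from more traces.

\section{Trace estimates of the minimum energy}

Consider the dynamics
\begin{equation}
\dot\x(t)=\A\x(t)+\B\U(t),\qquad \x(0)=\mathbf 0,
\end{equation}
where $\A$ is a real symmetric $n\times n$ matrix, and the columns of $\B$ are the coordinate vectors of $d$ distinct driver nodes. For a controllable system the Gramian
\[
\G=\int_0^{t_f}\e^{\A t}\B\B^\T\e^{\A t}\,\dd t
\]
is positive definite, and reaching $\x_f$ at time $t_f$ takes the minimum energy $\x_f^\T\G^{-1}\x_f$. Over unit targets its bounds are $\underline E=1/\lmax(\G)$ and $\overline E=\lmax(\G^{-1})$. Throughout, $\X$ stands for either $\G$ or $\G^{-1}$, and every theorem holds for both choices.

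With $\alpha=\tr(\X^2)$ and $\beta=\tr(\X^4)$, the estimate of $\lmax(\X)$ in \cite{Duan} is
\[
f=\sqrt{\frac\alpha n+\sqrt{\frac{n-1}{n}\Big(\beta-\frac{\alpha^2}{n}\Big)}}.
\]
The largest of $n$ numbers exceeds their mean by at most $\sqrt{n-1}$ standard deviations \cite{WS}. This fact and the Cauchy--Schwarz inequality give
\begin{equation}\label{fb}
\lmax(\X)\le f\le\beta^{1/4}\le\tr(\X),\qquad f^4\ge\frac{n-1}{n}\Big(\beta-\frac{\alpha^2}{n}\Big).
\end{equation}

For $\tau\ge1$, let $\mathcal N_2$ be the class of all controllable systems as above, of any size, with $d$ driver nodes and $\|\A\|t_f\le\tau$, where $\|\cdot\|$ is the spectral norm. Let $\mathcal N_1$ be the subclass in which $\A$ is positive or negative semi-definite. When working in $\mathcal N_\iota$, $\iota\in\{1,2\}$, we put
\[
L=\frac\iota2\,d\ln\tau .
\]
The \emph{error factor} of a positive estimate $\hat\lambda$ is
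\begin{equation}
\Err(\hat\lambda)=\sup_{\mathcal N_\iota}\frac{\hat\lambda}{\lmax(\X)}\bigg/\inf_{\mathcal N_\iota}\frac{\hat\lambda}{\lmax(\X)} .
\end{equation}
It measures the multiplicative uncertainty that remains after the best constant rescaling of $\hat\lambda$. Estimates may always depend on the parameters $\iota,d,\tau$ of the class.

Our constants are expressed through the complete elliptic integral $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\varphi)^{-1/2}\dd\varphi$. For $0\le k<1$, define
\begin{equation}\label{mp}
m_p(k)=\frac1{\pi K(k)}\int_0^{\pi/2}(\cos^2\varphi+k^2\sin^2\varphi)^{(p-1)/2}\,\dd\varphi
\end{equation}
and
\begin{equation}\label{const}
c_4=\max_k m_4(k),\qquad \gamma=\min_k\frac{m_4(k)}{m_2(k)^2},\qquad c_*=\max_k\big[m_4(k)-\gamma m_2(k)^2\big].
\end{equation}
Numerically, $c_4\approx0.1905$, $\gamma\approx2.97$ and $c_*\approx0.0815$.

\section{Results}

The first theorem concerns the existing estimates, and the other two limit every possible improvement. They are summarized in Table~\ref{tb}.

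\begin{theorem}\label{t1}
Every system in $\mathcal N_\iota$ satisfies
\begin{equation}\label{explicit}
\tr(\X)\le(L+4d)\,\lmax(\X).
\end{equation}
For fixed $d$ and $\tau\to\infty$,
\[
\Err(\tr(\X))=(1+o(1))\frac L\pi,\qquad \Err(f)=(1+o(1))(c_4L)^{1/4}.
\]
\end{theorem}

\begin{theorem}\label{t2}
For fixed $d$ and $\tau\to\infty$, the infimum of $\Err(\hat\lambda)$ over all functions $\hat\lambda$ of $n,t_f,\alpha,\beta$ is $(1+o(1))(c_*L)^{1/4}$. For each fixed $\eps\in(0,1)$, the estimate
\begin{equation}\label{new}
f_\eps=\Big(\beta-(1-\eps)\frac{\gamma\alpha^2}{L}\Big)^{1/4}
\end{equation}
is well defined for large $\tau$ and satisfies $\Err(f_\eps)^4\le(c_*+O(\eps)+o(1))L$.
\end{theorem}

\begin{theorem}\label{t3}
There is an absolute constant $c>0$ such that the following holds for every $d$, every $\tau\ge\tau_0(d)$ and every integer $p\ge1$. Any function $\hat\lambda$ of $n$, $t_f$, $\det\G$ and the traces $\tr(\G^l)$, $l=-p,\dots,p$, satisfies
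\[
\Err(\hat\lambda)\ge c\,(d\ln\tau)^{1/p},
\]
even on negative definite weighted paths. On the other hand, $\tr(\X^p)^{1/p}$ has error factor at most $(L+4d)^{1/p}$.
\end{theorem}

The proofs use the Green function of the right half-plane. For $x\ge0$ and $z=y\e^{\mathrm i\theta}$ with $y>0$ and $0\le\theta<\pi/2$, it is
\begin{equation}\label{green}
g(x,z)=\ln\left|\frac{x+\bar z}{x-z}\right|=\operatorname{artanh}\frac{2xy\cos\theta}{x^2+y^2}.
\end{equation}
The potential of a measure $\omega$ on $(0,\infty)$ is $U^\omega(z)=\int g(x,z)\,\dd\omega(x)$. We first bound the potential generated by the eigenvalues of $\X$, and then construct networks that nearly reach this bound.

\subsection{Slow and fast modes}

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\X$.

\begin{lemma}\label{modes}
For every system in $\mathcal N_\iota$ there are numbers $0\le\mu_j\le\sigma_j$ such that
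\begin{equation}\label{slow}
\sum_j(\sigma_j-\mu_j)\le2d\sigma_1
\end{equation}
and, for every $z\ne0$ with argument $\theta\in(0,\pi/2)$,
\begin{equation}\label{fast}
\sum_jg(\mu_j,z)\le L+\iota d\ln\cot(\theta/2).
\end{equation}
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis of $\A$. Call a mode slow if its eigenvalue satisfies $|\lambda|\le1/t_f$, and fast otherwise. Let $\X_S$ and $\Y$ be the slow and fast diagonal blocks of $\X$. Let $\mu_j$ be the eigenvalues of $\Y$ in decreasing order, followed by zeros. By interlacing, $\mu_j\le\sigma_j$. Also $\sum_j(\sigma_j-\mu_j)=\tr(\X_S)$.

\emph{Slow modes.} We claim that
\begin{equation}\label{wirt}
\X-(t_f/\pi)^2\A\X\A\quad\text{has at most $d$ positive eigenvalues.}
\end{equation}
Wirtinger's inequality states that $\int\|\mathbf w\|^2\le(t_f/\pi)^2\int\|\dot{\mathbf w}\|^2$ on $[0,t_f]$ whenever $\mathbf w$ has mean zero or vanishes at both ends. For $\X=\G$, apply it to $\mathbf w(t)=\B^\T\e^{\A t}\vv$. The mean vanishes under $d$ linear conditions on $\vv$, and (\ref{wirt}) follows.

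For $\X=\G^{-1}$, suppose first that $\A$ is invertible. The function $\U(t)=\B^\T\e^{\A t}\G^{-1}\A\vv$ satisfies
\[
\int_0^{t_f}\e^{\A t}\B\U\,\dd t=\A\vv,\qquad\int_0^{t_f}\|\U\|^2\dd t=\vv^\T\A\X\A\vv .
\]
Impose the $d$ conditions $\int_0^{t_f}\U\,\dd t=\mathbf0$. Then $\mathbf w(t)=\int_t^{t_f}\U$ vanishes at both ends, and integration by parts gives $\int_0^{t_f}\e^{\A t}\B\mathbf w\,\dd t=\vv$. Thus the input $\mathbf w(t_f-t)$ reaches $\vv$, so $\vv^\T\X\vv\le\int\|\mathbf w\|^2$. Wirtinger's inequality again gives (\ref{wirt}). A singular $\A$ is a limit of invertible matrices $\A+\delta\I$, and (\ref{wirt}) is preserved in the limit.

The slow block of the matrix in (\ref{wirt}) also has at most $d$ positive eigenvalues, each at most $\sigma_1$. Taking its trace gives $(1-\pi^{-2})\tr(\X_S)\le d\sigma_1$, which implies (\ref{slow}).

\emph{Fast modes.} We may assume that there is a fast mode. Since
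\[
\A\G+\G\A=\e^{\A t_f}\B\B^\T\e^{\A t_f}-\B\B^\T,
\]
the matrix $\A\X+\X\A$ is a difference of two positive semi-definite matrices of rank at most $d$. For $\X=\G^{-1}$ this follows on multiplying by $\G^{-1}$ on both sides. The same is then true of $\D\Y+\Y\D$, where $\D$ is the fast block of $\A$. Note that $\|\D\|\|\D^{-1}\|\le\tau$.

As in \cite{Penzl,BT} we use a rational function, but we evaluate it at the Gramian block. Put $\Cc=(\Y+\bar z\I)(\Y-z\I)^{-1}$. By (\ref{green}), $\|\Cc\|\le\cot(\theta/2)$. Direct expansion gives
\[
\Cc^*\D\Cc-\D=2\operatorname{Re}z\,(\Y-\bar z\I)^{-1}(\D\Y+\Y\D)(\Y-z\I)^{-1}.
\]
Hence at most $2d$ eigenvalues of $\D^{-1}\Cc^*\D\Cc$ differ from $1$. If $\D$ is definite, all its eigenvalues are positive, and at most $d$ of them exceed $1$ by Sylvester's law of inertia. In either case every eigenvalue has modulus at most $\tau\cot^2(\theta/2)$. Therefore
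\[
|\det\Cc|^2=\det(\D^{-1}\Cc^*\D\Cc)\le\big[\tau\cot^2(\theta/2)\big]^{\iota d},
\]
which is (\ref{fast}).
\end{proof}

\subsection{Extremal measures}

For $0<k<1$, let
\[
\dd\nu_k(x)=\frac{\dd x}{\pi K(k)\sqrt{(x^2-k^2)(1-x^2)}},\qquad k<x<1 .
\]
This is the classical Green equilibrium measure of $[k,1]$, scaled to have potential $1$ there \cite{ST}. Indeed, $\partial_xg(y,x)=2y/(y^2-x^2)$. The Hilbert transform of the arcsine density then shows that $(U^{\nu_k})'$ equals $[K(k)\sqrt{(k^2-x^2)(1-x^2)}]^{-1}$ on $(0,k)$, vanishes on $(k,1)$, and is negative beyond $1$. Thus
\begin{equation}\label{equil}
U^{\nu_k}=1\ \text{ on }[k,1],\qquad U^{\nu_k}\le1\ \text{ on }(0,\infty).
\end{equation}
The substitution $x^2=\cos^2\varphi+k^2\sin^2\varphi$ gives $\int x^p\dd\nu_k=m_p(k)$. In particular, $m_p(k)\le m_1(k)=1/(2K(k))\le1/\pi$ for $p\ge1$, while the mass $m_0(k)$ takes every value in $(0,\infty)$.

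\begin{lemma}\label{interior}
The three extrema in (\ref{const}) are attained at points $k_4,k_\gamma,k_*$ of $(0,1)$, and $\gamma m_2(k_*)<k_*^2$.
\end{lemma}

\begin{proof}
As $k\to1$, both $m_2$ and $m_4$ tend to zero. Jensen's inequality in (\ref{mp}) gives $m_4/m_2^2\ge4K(k)/\pi$, which is at least $2$ and tends to infinity. Integrating the derivative of $x\sqrt{(x^2-k^2)(1-x^2)}$ over $[k,1]$ gives $3m_4=2(1+k^2)m_2-k^2m_0$. Tabulated elliptic integrals then yield, to four decimals,
\[
\begin{array}{c|ccc}
k^2&0&0.2&0.9\\\hline
m_2&0.2026&0.2260&0.1890\\
m_4&0.1351&0.1520&0.1797
\end{array}
\]
So the first two extrema are interior, and $2\le\gamma<3$. For any $\gamma$ in this range, $\gamma(m_4-\gamma m_2^2)>0.21$ at $k^2=0.9$.

Since $m_0\ge m_2$, we have $3m_4\le(2+k^2)m_2$, also at $k=0$ by continuity. Wherever $y=\gamma m_2(k)\ge k^2$, it follows that $\gamma(m_4-\gamma m_2^2)\le\frac23y(1-y)\le\frac16$. Such points, which include $k=0$, cannot give the third extremum.
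\end{proof}

The next lemma bounds polynomials from above by potentials. It adapts the usual method for equilibrium problems with a free endpoint \cite{ST}.

\begin{lemma}\label{dual}
Let $b\ge0$ and $\phi(x)=x^4-bx^2$, and let $k\in(0,1)$ be a critical point of $F=m_4-bm_2$.
\begin{enumerate}
\item[(i)] If $b\le2k^2$, there is a positive measure on $[k,1]$ of mass $F(k)$ whose potential is at least $\phi$ on $(0,1]$.
\item[(ii)] If $bm_2(k)=2m_4(k)$, there is a positive measure on $[k,1]$ of mass $-F(k)$ whose potential is at least $-\phi$ on $(0,\infty)$.
\end{enumerate}
Both measures are nonzero and have density $O((1-x)^{-1/2})$.
\end{lemma}

\begin{proof}
Put $a=k^2$ and $q(w)=\phi'(\sqrt w)=4w^{3/2}-2bw^{1/2}$. Define
\[
H(w)=q(w)-\frac1\pi\int_a^1\sqrt{\frac{1-t}{t-a}}\;\frac{q(t)-q(w)}{t-w}\,\dd t,
\qquad
\dd\omega(x)=\frac1\pi\sqrt{\frac{x^2-a}{1-x^2}}\,H(x^2)\,\dd x,
\]
where $\omega$ is a signed measure on $[k,1]$.

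We first compute $U^\omega$. Let $r(w)=\sqrt{(w-a)/(w-1)}$ be analytic off $[a,1]$, with $r(\infty)=1$. The identity $\frac1\pi\int_a^1\sqrt{\frac{1-t}{t-a}}\frac{\dd t}{t-w}=\frac1{r(w)}-1$ gives
\[
q(w)-r(w)H(w)=\frac{r(w)}\pi\int_a^1\sqrt{\frac{1-t}{t-a}}\;\frac{q(t)}{t-w}\,\dd t .
\]
The right side is analytic off $[a,1]$ and vanishes at infinity. The left side shows that its boundary values on $(a,1)$ are $q\pm\mathrm i|r|H$, with at most inverse square root singularities at the ends. By Cauchy's formula it equals $\int2y(y^2-w)^{-1}\dd\omega(y)$. Consequently
\begin{equation}\label{deriv}
(U^\omega-\phi)'(x)=\begin{cases}0,&k<x<1,\\-r(x^2)H(x^2),&0<x<k\text{ or }x>1,\end{cases}
\end{equation}
where $r(x^2)>0$ in the second case. The function $U^\omega-\phi$ is continuous and vanishes at $0$. On $[k,1]$ it therefore equals $-J$, where $J=\int_0^kr(x^2)H(x^2)\,\dd x$.

Next we show that $J=0$. On $[k,1]$, the function $\phi$ is the potential of $\omega+J\nu_k$. By symmetry of $g$, we get $F(h)=\int U^{\nu_h}\dd(\omega+J\nu_k)$ for $k\le h<1$. Hence
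\[
F(k)-F(h)=\int_k^h(1-U^{\nu_h})\,\dd(\omega+J\nu_k).
\]
As $h\downarrow k$, the integrand has exact order $\sqrt{h-x}$. Its integral against $\nu_k$ has exact order $h-k$, and its integral against $\omega$ is $O((h-k)^2)$. Thus $F'(k)=0$ forces $J=0$. It follows that $\omega$ has total mass $F(k)$.

It remains to find the signs of $H$. On $(0,\infty)$ we have $q''>0$ and $q'''<0$. The difference quotient $\int_0^1q'(t+s(w-t))\,\dd s$ is therefore concave in $w$, and $H$ is strictly convex. Since $J=0$, it has a zero $w_0\in(0,a)$.

In case (i), $q>0$ on $(a,1)$ and $q(0)=0$, so $H(0)<0$. Hence $H$ is negative before $w_0$ and positive after it, and $\omega$ is positive. By (\ref{deriv}), $U^\omega-\phi$ rises from zero and returns to zero on $[0,k]$, and it vanishes on $[k,1]$.

In case (ii),
\[
H(1)=\frac1\pi\int_a^1\frac{q(t)\,\dd t}{\sqrt{(t-a)(1-t)}}=2K(k)\big[4m_4(k)-2bm_2(k)\big]=0 .
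\]
Hence $H$ is negative on $(w_0,1)$ and positive outside $[w_0,1]$. So $-\omega$ is positive, and (\ref{deriv}) gives $U^\omega\le\phi$ on $(0,\infty)$.
\end{proof}

For the trace itself we use $\dd\omega_0=x\,\dd x/(\pi\sqrt{1-x^2})$ on $(0,1)$. Its mass is $1/\pi$. Its potential is $\operatorname{Re}(z-\sqrt{z^2-1})$, as differentiation shows, and this equals $x$ at each $x\in(0,1]$.

\begin{lemma}\label{moments}
Fix $d$, let $\tau\to\infty$, and rescale $\X$ so that $\sigma_1=1$. Uniformly on $\mathcal N_\iota$,
\begin{equation}\label{three}
\tr(\X)\le\Big(\frac1\pi+o(1)\Big)L,\qquad\beta\le(c_4+o(1))L,\qquad\beta-\frac{\gamma\alpha^2}L\le(c_*+o(1))L,
\end{equation}
and
\begin{equation}\label{fourth}
\alpha\le\sqrt{(1+o(1))L(\beta-1)/\gamma}+1+4d .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be $\omega_0$ or one of the positive measures from Lemma~\ref{dual}, and denote its mass by $|\omega|$. In the sector $0\le\arg z\le\pi/4$, its potential is continuous and positive. It is asymptotic to a positive multiple of $\operatorname{Re}z$ at $0$, and of $\operatorname{Re}(1/z)$ at infinity. So for each $\delta>0$ there is $\theta>0$ with $U^\omega(x)\le(1+\delta)U^\omega(x\e^{\mathrm i\theta})$ for all $x>0$.

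By (\ref{green}), $U^\omega(s\mu_j\e^{\mathrm i\theta})=\int g(\mu_j,y\e^{\mathrm i\theta}/s)\,\dd\omega(y)$. We sum over $j$, use (\ref{fast}), and let $\tau\to\infty$ and then $\delta\to0$. This gives
\begin{equation}\label{transfer}
\sum_jU^\omega(s\mu_j)\le(1+o(1))|\omega|L\qquad\text{uniformly in }s>0 .
\end{equation}

Take $s=1$. By (\ref{slow}), replacing $\mu_j$ by $\sigma_j$ changes the sum of any fixed polynomial over these points by $O(d)$. The choice $\omega=\omega_0$ gives the first bound in (\ref{three}). Lemma~\ref{dual}(i) with $b=0$ and $k=k_4$ gives the second. For the third, take $k=k_*$ and $b=2\gamma m_2(k_*)$. By Lemma~\ref{interior}, $F'(k)=0$ and $b<2k^2$. Thus $\beta-b\alpha\le(m_4-bm_2+o(1))L$, with the moments evaluated at $k_*$. The third bound follows because $\gamma\alpha^2/L\ge b\alpha-\gamma m_2^2L$.

Finally, apply Lemma~\ref{dual}(ii) with $k=k_\gamma$ and $b=2m_4(k)/m_2(k)$. Here $F'(k)=0$ and $-F(k)=b^2/(4\gamma)$. Put $\alpha_0=\sum_{j\ge2}\mu_j^2$ and $\beta_0=\sum_{j\ge2}\mu_j^4$. Dropping the nonnegative term $j=1$ from (\ref{transfer}) gives
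\[
bs^2\alpha_0-s^4\beta_0\le(1+o(1))\frac{b^2L}{4\gamma}.
\]
Maximizing over $s$ yields $\gamma\alpha_0^2\le(1+o(1))L\beta_0$. Since $\beta_0\le\beta-1$ and $\alpha\le\alpha_0+1+4d$, we obtain (\ref{fourth}).
\end{proof}

\subsection{Networks with prescribed energies}

For a finite set $\Sigma\subset(0,\infty)$, put
\[
V(\Sigma)=\max_{x\in\Sigma}\sum_{y\in\Sigma\setminus\{x\}}g(x,y).
\]
At infinite control time, any simple positive spectrum can be realized by exchanging the roles of the two matrices in the Lyapunov equation. This idea comes from balanced realizations \cite{Ober} and is developed in \cite{PT}. We need an exact version at finite time, with a bound on $\|\A\|t_f$.

\begin{lemma}\label{real}
Fix $d$ and $\eps\in(0,1)$, let $\tau$ be sufficiently large, and put $M=\ln^2\tau$. Let $\Sigma\subset[1/M,M]$ have at most $M$ points, with consecutive ratios at least $1+1/\tau$. Suppose that $\Sigma$ splits into $\iota d$ nonempty classes, each with $V\le\frac{1-\eps}2\ln\tau$. Then $\Sigma$ is the spectrum of $\X$ for a system in $\mathcal N_\iota$ with $n=|\Sigma|$ and $t_f=\tau/M^2$. The network is a path with positive link weights and real self-loops, and it is negative definite if $\iota=1$.
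\end{lemma}

\begin{proof}
The hypotheses are invariant under $x\mapsto1/x$, so we may take $\X=\G$. Let $\boldsymbol\sigma$ list $\Sigma$ in decreasing order. Let $\x$ range over the cube $\|\x-\boldsymbol\sigma\|_\infty\le\eta$, where $\eta=\tau^{-2}$. The gaps in $\Sigma$ are at least $1/(M\tau)$. For large $\tau$, the entries of $\x$ therefore keep their order, and the value of $\e^V$ for each class at most doubles.

For each class form the positive definite Cauchy matrix $\D=(1/(x_i+x_j))$. With $\mathbf1$ the all-ones vector, $\D\diag(x_i)+\diag(x_i)\D=\mathbf1\mathbf1^\T$. Hence
\begin{equation}\label{cauchy}
\int_0^s\e^{-\D t}\mathbf1\mathbf1^\T\e^{-\D t}\dd t=\diag(x_i)-\e^{-\D s}\diag(x_i)\e^{-\D s}.
\end{equation}
Cauchy's determinant formula gives
\[
(\D^{-1})_{ii}=2x_i\prod_{j\ne i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2 .
\]
Bounding $\|\D\|$ and $\|\D^{-1}\|$ by traces, we find that the spectrum of $\D$ lies in $[\ell,2M^2/3]$, where $\ell=\tau^{\eps-1}/(16M^2)$.

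Assign $\iota$ classes to each driver node. If $\iota=2$, call their matrices $\D_-$ and $\D_+$, and let $N$ be the size of $\D_-$. Set $s=t_f/N$ and
\[
\A_0=\frac1N\begin{pmatrix}-\D_-&\mathbf0\\\mathbf0&\D_+\end{pmatrix},\qquad
\mathbf b=\begin{pmatrix}\mathbf1\\\e^{-\D_+s}\mathbf1\end{pmatrix}.
\]
If $\iota=1$, omit the second block. The Gramian of $(\A_0,\mathbf b/\|\mathbf b\|)$ at time $t_f$ is $N/\|\mathbf b\|^2$ times a matrix whose diagonal blocks are given by (\ref{cauchy}). Its off-diagonal block has norm at most $Ms\e^{-\ell s}$. Moreover, $0\le\|\mathbf b\|^2-N\le M\e^{-2\ell s}$ and $\ell s\ge\tau^\eps/(16M^5)$. For large $\tau$, this Gramian is thus within $\eta/2$ of $\diag(x_i)$ in norm.

In particular the pair is controllable. Orthonormalizing $\mathbf b,\A_0\mathbf b,\A_0^2\mathbf b,\dots$ turns it into a path with positive link weights, driven at one end. The path depends continuously on $\x$, and the eigenvalues of its Gramian are unchanged.

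Join the $d$ paths end to end by links of one small positive weight. By compactness of the cube, this weight can be chosen independently of $\x$ so that $\|\A\|\le M^2$, the Gramian changes by at most $\eta/2$, and $\A$ remains negative definite when $\iota=1$. The ordered eigenvalues $\boldsymbol\lambda(\x)$ of the resulting Gramian satisfy $\|\boldsymbol\lambda(\x)-\x\|_\infty\le\eta$. The continuous map $\x\mapsto\boldsymbol\sigma+\x-\boldsymbol\lambda(\x)$ therefore sends the cube into itself. By Brouwer's theorem it has a fixed point, and there $\boldsymbol\lambda(\x)=\boldsymbol\sigma$.
\end{proof}

We now choose the spectra. Fix $k\in(0,1)$ and a small $\eps>0$. Select $h\in(0,1)$ so that
\[
\nu=(1-2\eps)\nu_k+\eps\nu_h
\]
has mass $1/\eps$. By (\ref{equil}), $U^\nu\le1-\eps$ on $(0,\infty)$. Let $\Sigma(k,\eps)\subset(0,1]$ consist of the quantiles $x_j$ defined by $\nu((0,x_j])=j/L$, for $1\le j\le n=\lfloor L/\eps\rfloor$. As $\tau\to\infty$,
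\begin{equation}\label{quant}
\sum_jx_j^p=(m_p(k)+O(\eps)+o(1))L,\qquad p=1,2,4 .
\end{equation}

This set satisfies the hypotheses of Lemma~\ref{real} for large $\tau$. It lies in a fixed compact subset of $(0,\infty)$. Its gaps are at least a constant times $L^{-2}$, since $\nu(I)=O(|I|^{1/2})$ for intervals $I$. To bound $V$, split the indices into residue classes modulo $\iota d$. Neighbors in a class enclose mass $2/\ln\tau$. For distinct $x_i,x_j$ in one class, let $I_j$ be the interval from $x_j$ to its class neighbor in the direction of $x_i$. Since $g(x_i,y)$ decreases as $y$ moves away from $x_i$,
\[
g(x_i,x_j)\le\frac{\ln\tau}2\int_{I_j}g(x_i,y)\,\dd\nu(y).
\]
For fixed $i$ these intervals do not overlap, so each class has $V\le\frac{1-\eps}2\ln\tau$.

\subsection{The existing estimates}

\begin{proof}[Proof of Theorem~\ref{t1}]
Rescale so that $\sigma_1=1$. Choose $\theta$ with $\ln\cot(\theta/2)=1$, that is, $\cos\theta=\tanh1$. The function $(x+1/x)\tanh x$ increases on $(0,1)$. Indeed, this amounts to $\sinh(2x)/(2x)\le(1+x^2)/(1-x^2)$, which follows by comparing Taylor coefficients. By (\ref{green}), we get $g(x,\e^{\mathrm i\theta})\ge x$ on $[0,1]$. Lemma~\ref{modes} now gives $\tr(\X)\le L+\iota d+2d$, which proves (\ref{explicit}).

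By (\ref{fb}) and (\ref{three}), the ratios $\tr(\X)/\sigma_1$ and $f/\sigma_1$ are at most $(1+o(1))L/\pi$ and $(1+o(1))(c_4L)^{1/4}$, respectively. Conversely, realize $\Sigma(k,\eps)$ by Lemma~\ref{real}. Then $\sigma_1\le1$ and $\alpha^2/n=O(\eps L)$. By (\ref{fb}) and (\ref{quant}),
\[
\frac{\tr(\X)}{\sigma_1}\ge(m_1(k)-O(\eps)-o(1))L,\qquad\frac{f^4}{\sigma_1^4}\ge(m_4(k)-O(\eps)-o(1))L .
\]
Let $\eps\to0$. Taking $k\to0$ in the first bound and $k=k_4$ in the second shows that both suprema have the stated asymptotics.

Both infima are at least $1$ by (\ref{fb}), and they tend to $1$. To see this, take $n=d$ and $t_f=1$. For $\X=\G$ use $\A=\diag(0,-\tau,\dots,-\tau)$, and for $\X=\G^{-1}$ use $\A=\diag(-\tau,0,\dots,0)$. In each case $\tr(\X)/\sigma_1\le1+d/(2\tau)$.
\end{proof}

For $\underline E$, errors of these orders already occur in a familiar network. Let $-\A$ be the Laplacian of the periodic $N\times N$ square lattice, with one driver node and $t_f=n=N^2$. This system is not controllable, but $1/\lmax(\G)$ is still the least energy of a unit target. The nonzero eigenvalues of $\G$ are those of the integral operator on $[0,n]$ with kernel $P(s+t)$, where
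\[
P(t)=\Big(\frac1N\sum_{j=0}^{N-1}\e^{-4t\sin^2(\pi j/N)}\Big)^2\asymp\frac1{1+t},\qquad0\le t\le2n .
\]
Here $\asymp$ denotes equality up to constant factors. Hilbert's inequality gives $\lmax(\G)=O(1)$, while integration gives $\tr(\G)\asymp\alpha\asymp\ln n$. Since $\alpha^3/\tr(\G)^2\le\beta\le\lmax(\G)^2\alpha$, we have $\beta\asymp\ln n$, and so $f\asymp(\ln n)^{1/4}$ by (\ref{fb}). Thus both estimates predict $\underline E\to0$, although $\underline E$ stays bounded away from zero.

\subsection{Two traces}

\begin{proof}[Proof of Theorem~\ref{t2}]
We first analyze (\ref{new}). It is homogeneous in $\X$, so we may take $\sigma_1=1$. By (\ref{fourth}), for fixed $\eps$ and large $\tau$,
\[
(1-\eps)\frac{\gamma\alpha^2}L\le\beta-1+\frac{C(\eps,d)}L .
\]
Hence $f_\eps^4\ge1-o(1)$. By (\ref{three}) and $\alpha\le\tr(\X)$, we also have $f_\eps^4\le(c_*+O(\eps)+o(1))L$. This proves the bound on $\Err(f_\eps)$, and letting $\eps\to0$ gives the upper bound on the infimum.

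For the lower bound we construct two systems with the same data. The first has spectrum $\Sigma(k_*,\eps)$. Let $\alpha,\beta$ be its second and fourth power sums. The set $\Sigma(k_\gamma,\eps)$ has the same number $n$ of points. Remove its largest point, and denote the remaining points by $x_j'$ and their power sums by $\alpha',\beta'$. The second spectrum will be
\[
\Sigma'=\{sx_1',\dots,sx_{n-1}',R\},\qquad s^2\alpha'+R^2=\alpha,\quad s^4\beta'+R^4=\beta .
\]
Eliminating $s$ leaves
\begin{equation}\label{R}
R^4+\frac{\beta'}{\alpha'^2}(\alpha-R^2)^2=\beta .
\end{equation}
By (\ref{quant}), uniformly for $0\le R\le\beta^{1/4}$, the second term is $(\gamma m_2(k_*)^2+O(\eps)+o(1))L$. For small $\eps$ and large $\tau$, the left side of (\ref{R}) is therefore below $\beta$ at $R=0$. It is at least $\beta$ at $R=\beta^{1/4}$. So there is a solution in between, and it satisfies
\[
R^4=(c_*+O(\eps)+o(1))L .
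\]
The corresponding $s$ tends to a positive constant.

Dilation does not change $V$. Adding $R$ to one class increases its value of $V$ by at most $O(n/R)=o(\ln\tau)$. Thus Lemma~\ref{real}, with $\eps/2$ in place of $\eps$, realizes $\Sigma'$. The two systems have the same $n,t_f,\alpha,\beta$, but $\lmax(\X)\le1$ for the first and $\lmax(\X)=R$ for the second. Every estimate based on these data has error factor at least $R$. Letting $\eps\to0$ completes the proof.
\end{proof}

\subsection{Any number of traces}

\begin{proof}[Proof of Theorem~\ref{t3}]
The last assertion follows from (\ref{explicit}), since $\sigma_1^p\le\tr(\X^p)\le\sigma_1^{p-1}\tr(\X)$.

For the lower bound, let $m=\lfloor d\ln\tau/100\rfloor$ and $y_j=1+j/m$ for $1\le j\le m$. Put $R=c_1m^{1/p}$, where $c_1\in(0,1)$ is a small absolute constant. It suffices to prove $\Err(\hat\lambda)\ge R/4$. Since every error factor is at least $1$, we may assume $R\ge4$, that is, $m\ge(4/c_1)^p$.

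Let $\Phi(x)\in\mathbb R^{2p+1}$ have components $x^l/l$ for $0<|l|\le p$ and $\ln x$ for $l=0$. For $\vv\in\mathbb R^{2p+1}$ define
\[
\psi_\vv(x)=\vv^\T\Phi'(x),\qquad\Psi(\vv)=\frac1m\sum_{j=1}^m\Phi\big(y_j+\psi_\vv(y_j)\big).
\]
We compare the spectra
\[
\Sigma=\{y_j\}_{j\le m}\cup\{1/4,4\},\qquad\Sigma'=\{y_j+\psi_\vv(y_j)\}_{j\le m}\cup\{1/R,R\}.
\]
Their products and their power sums of orders $-p,\dots,p$ agree precisely when
\begin{equation}\label{match}
\Psi(\vv)-\Psi(\mathbf0)=\boldsymbol\xi,\qquad\boldsymbol\xi=\frac{\Phi(4)+\Phi(1/4)-\Phi(R)-\Phi(1/R)}m .
\end{equation}

The following estimates hold with one sufficiently large absolute constant $C$. The function $x^{p+1}\psi_\vv(x)$ is a polynomial of degree at most $2p$ with coefficient vector $\vv$. Expand it in the orthonormal Legendre polynomials of $[1,2]$, whose coefficients grow at most exponentially with the degree. This gives $\int_1^2\psi_\vv^2\ge2C^{-p}\|\vv\|^2$. The Jacobian $\boldsymbol\Gamma=\Psi'(\mathbf0)$ is symmetric, and $\vv^\T\boldsymbol\Gamma\vv=m^{-1}\sum_j\psi_\vv(y_j)^2$ differs from that integral by at most $C^p\|\vv\|^2/m$. For small $c_1$ we have $m\ge C^{2p}$, and hence $\|\boldsymbol\Gamma^{-1}\|\le C^p$. On the ball $\|\vv\|\le C^{-p}$, direct differentiation gives $|\psi_\vv|,|\psi_\vv'|\le1/2$ on $[1,2]$, and $\|\Psi''\|\le C^p$. Finally, $\|\boldsymbol\xi\|\le(CR)^p/m=(Cc_1)^p$, which is at most $C^{-3p}/4$ for small $c_1$.

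It follows that $\vv\mapsto\vv-\boldsymbol\Gamma^{-1}(\Psi(\vv)-\Psi(\mathbf0)-\boldsymbol\xi)$ maps the ball of radius $C^{-2p}/2$ into itself, with Lipschitz constant at most $1/2$. Its fixed point solves (\ref{match}).

In both spectra, the $m$ middle points lie in $[1/2,5/2]$ and have gaps at least $1/(2m)$. Split them into residue classes modulo $d$. For the $i$th point $x_i$ of a class of size $N$,
\[
\prod_{j\ne i}\frac{x_i+x_j}{|x_i-x_j|}\le\frac{(10m/d)^{N-1}}{(i-1)!\,(N-i)!}\le\e^{20m/d}.
\]
Put the two outer points in any class. Every pair involving one of them has $g<2$. Each class therefore has $V\le20m/d+4\le\frac14\ln\tau$ for large $\tau$. Since $R\le m$, the other hypotheses of Lemma~\ref{real} hold for $\tau\ge\tau_0(d)$, independently of $p$.

That lemma, with $\iota=1$ and $\eps=1/2$, gives two negative definite paths whose Gramians have spectra $\Sigma$ and $\Sigma'$. They share all the data listed in the theorem. Their values of $\underline E$ differ by the factor $R/4$, and so do their values of $\overline E$.
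\end{proof}

\section{Discussion}

We have determined how much the traces of Gramian powers reveal about the energy cost of an undirected network. The results largely support the method of Duan et al. By (\ref{fb}) and (\ref{explicit}), for one driver node and $\|\A\|t_f\le10^5$, their formula gives both bounds of the energy within a factor of $2$, whatever the size of the network. Its error is nevertheless unbounded as $\tau$ grows, and the same data allow an asymptotic improvement by only the factor $(c_4/c_*)^{1/4}\approx1.24$. For fixed $d$, Theorem~\ref{t3} shows that powers up to order $\ln\ln\tau$ are necessary and sufficient for a bounded error.

These are worst-case statements. Particular families of networks may behave better, and the impossibility results do not cover methods that use further information, such as eigenvectors. The symmetry of $\A$ is also essential. A real skew-symmetric circulant matrix with eigenvalues $2\pi\mathrm ij/t_f$, $|j|\le m$, driven at one node, has a Gramian proportional to $\I$. Its trace is $2m+1$ times its largest eigenvalue, while $\|\A\|t_f=2\pi m$. Hence the logarithmic bound (\ref{explicit}) does not extend to directed networks with signed weights.

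\begin{table}[ht]
\caption{Worst-case error factors, valid for both $\underline E$ and $\overline E$, for fixed $d$ and $\tau\to\infty$. Here $L=d\ln\tau$ for general undirected networks and $L=\frac12d\ln\tau$ for semi-definite ones. The first three entries are asymptotically exact. The last holds up to absolute constant factors.}\label{tb}
\centering
\begin{tabular}{l|c}
\hline
Estimate of $\lmax(\X)$&Error factor\\
\hline
$\tr(\X)$&$L/\pi$\\
The formula $f$ used in \cite{Duan}&$(c_4L)^{1/4}\approx0.661\,L^{1/4}$\\
Best function of $n,t_f,\alpha,\beta$&$(c_*L)^{1/4}\approx0.534\,L^{1/4}$\\
Best function of $n,t_f,\det\G$ and $\tr(\G^l)$, $|l|\le p$&$\asymp L^{1/p}$\\
\hline
\end{tabular}
\end{table}

\end{document}
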